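# Optimal Robustness of Deterministic Offline Algorithms for Submodular Bandits

Claude

*Autonomous unpublished manuscript*

## Abstract

An offline algorithm is $(\alpha,\delta)$-robust if value-oracle errors of size $\epsilon$ reduce its $\alpha$-approximation guarantee by at most $\delta\epsilon$. Nie et al. (2023) showed that this property yields sublinear $\alpha$-regret under bandit feedback. For greedy algorithms, $\delta$ can be linear in the number $n$ of base arms. We ask how small $\delta$ can be for a deterministic algorithm with polynomially many queries.

For unconstrained submodular maximization, we prove that the optimal exponent of $n$ is exactly $2/3$ at every ratio in $(1/4,1/2)$. The same exponent holds for monotone maximization with cardinality budget $\rho n$, at every ratio in $(\rho,1-1/e)$. For budgets $k\le n^{2/3}$, the greedy bound $\delta=2k$ is optimal up to logarithms. Reaching the unconstrained ratio $1/2$ itself forces $\delta=\tilde\Omega(n^{5/6})$. Deterministic algorithms therefore face a trade-off between ratio and robustness, and they are polynomially less robust than randomized algorithms. The exponent $2/3$ also governs the cost of misspecified rewards for deterministic bandit learners.

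## 1 Introduction

In a combinatorial multi-armed bandit (CMAB) problem, a learner repeatedly selects a subset of $n$ base arms and receives a random reward. Choosing seed users for a campaign and assembling a bundle of recommendations are standard examples. Rewards in such problems often have diminishing returns, so their means are modeled as submodular functions. Exact optimization is intractable, and the learner is compared with an $\alpha$ fraction of the optimum.

With bandit feedback, only the reward of the whole subset is observed. Nie et al. (2023) handle this by running an offline approximation algorithm on empirical means. Their reduction requires that errors of size $\epsilon$ cost the algorithm at most $\delta\epsilon$. The parameter $\delta$ matters most when the mean reward is only close to a submodular function. Sampling error shrinks with the horizon, but a modeling error $\zeta$ can cost $\delta\zeta$ in every round.

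The values of $\delta$ in that work come from analyses of particular greedy algorithms. This leaves open whether they reflect the problems or only the algorithms. The authors also observe that two of their algorithms have incomparable pairs $(\alpha,\delta)$, and they extend their framework from deterministic to randomized subroutines. Must a better ratio cost robustness? Does randomization improve robustness?

We answer these questions by determining the limits of deterministic algorithms. The main difficulty is that a typical marginal gain has size $1/n$. Once the error exceeds this size, no single marginal gain can be read from the oracle. A randomized algorithm can average over random sets. A deterministic algorithm must also handle objectives that are atypical on exactly the sets it queries.

Our contributions are as follows.

**1.** We give a deterministic procedure that tolerates errors of size $n^{-2/3-\gamma}$, for any fixed $\gamma>0$. It splits the ground set into a constant number of parts. Either the parts have large total value, or the procedure returns an accurate linear model on every part. This gives ratio $1/2-\eta$ without constraints and ratio $1-1/e-\eta$ under large budgets, both with $\delta=O(n^{2/3+\gamma})$.

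**2.** We prove matching lower bounds for all adaptive deterministic algorithms. They also show that Greedy is optimally robust for $k\le n^{2/3}$, up to logarithms, and that the exponent rises to at least $5/6$ at ratio $1/2$.

**3.** We deduce that deterministic bandit learners must amplify misspecification by $\tilde\Omega(n^{2/3})$, and that a factor $O(n^{2/3+\gamma})$ is attainable.

Section 2 discusses related work. Sections 3 and 4 define the problems and robustness. Section 5 presents the general procedure, and Section 6 applies it and states the lower bounds. Section 7 concludes. The remaining proofs are in the appendices.

## 2 Related Work

| Problem | Ratio | Earlier $\delta$ | Deterministic upper bound | Our deterministic lower bound |
|---|---|---|---|---|
| Unconstrained | $\frac12-\eta$ | $\frac52n$ (randomized) | $O(n^{2/3+\gamma})$ (new) | $\tilde\Omega(n^{2/3})$ |
| Unconstrained | $\frac12$ | $\frac52n$ (randomized) | not addressed | $\tilde\Omega(n^{5/6})$ |
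| Monotone, $k=\lceil\rho n\rceil$ | $1-\frac1e-\eta>\rho$ | $2k$ | $O(n^{2/3+\gamma})$ (new) | $\tilde\Omega(n^{2/3})$ |
| Monotone, $k\le n^{2/3}$ | $1-\frac1e$ | $2k$ | $2k$ (Greedy) | $\tilde\Omega(k)$ |

*Table 1: Robustness with polynomially many queries. Here $\eta,\gamma>0$ are small constants and $\rho$ is fixed. The bound $2k$ is from Nie et al. (2022), and $\frac52n$ is from Fourati et al. (2023).*

**Offline-to-online reductions.** We use the framework of Nie et al. (2023). Niazadeh et al. (2021) use a related condition for adversarial rewards, Bhawalkar et al. (2025) for persistent noise, and Aggarwal (2026) for matroid constraints. Quinn and Aggarwal (2026) give randomized learners that allow biased observations. For misspecified linear bandits, the amplification factor is essentially the square root of the dimension (Lattimore et al., 2020).

**Erroneous oracles.** Hassidim and Singer (2017) showed that constant adversarial errors rule out constant ratios. Horel and Singer (2016) strengthened this to errors $n^{-1/2+\beta}$ for every $\beta>0$, and showed that Greedy tolerates errors of order $1/k$. Their lower bounds apply to randomized algorithms. Ours start from their hidden-set instances and from the cut instances of Feige et al. (2011). To go below $n^{-1/2}$, we change the objective itself after the queries are known. Absorbing a perturbation with a concave function of cardinality is a known device (Chierichetti et al., 2020).

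**Derandomization.** With an exact oracle, randomization does not improve the optimal ratios for our problems. Greedy is deterministic, and Buchbinder and Feldman (2018) derandomized the $1/2$-approximation of Buchbinder et al. (2012). We know of no earlier deterministic algorithm with $\delta=o(n)$ for the first and third rows of Table 1, and no earlier lower bound beyond $\sqrt n$ for these problems.

## 3 Problem Statement

Let $\Omega$ be a set of $n$ base arms and let $\mathcal D\subseteq2^\Omega$ be the feasible actions. Write $f(X\mid S)=f(S\cup X)-f(S)$. A function $f$ is *submodular* if $f(e\mid S)\ge f(e\mid S')$ whenever $S\subseteq S'$ and $e\notin S'$. We consider two problems.

- **Unconstrained:** $f$ is nonnegative and submodular, and $\mathcal D=2^\Omega$.
- **Knapsack:** $f$ is monotone and submodular with $f(\emptyset)=0$, and $\mathcal D=\{S:c(S)\le B\}$ for known positive additive costs. Unit costs with $B=k$ give a cardinality constraint.

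Let $\mathrm{OPT}$ maximize $f$ over $\mathcal D$.

In the bandit problem, playing $S\in\mathcal D$ returns an independent reward in $[0,1]$ with mean $\mu(S)$. The instance is *$\zeta$-misspecified* if $|\mu-f|\le\zeta$ on $\mathcal D$ for some $f$ in the relevant class. The expected $\alpha$-regret of plays $S_1,\dots,S_T$ is
$$\mathbb E[\mathcal R_T]=\alpha T\max_{S\in\mathcal D}\mu(S)-\mathbb E\sum_{t=1}^T\mu(S_t).$$
A learner is *deterministic* if each play is a function of the earlier rewards.

## 4 Robustness of Offline Algorithms

**Definition 1 (Nie et al., 2023).** An algorithm is *$(\alpha,\delta)$-robust* if the following holds for every $f$ in the class, every $\epsilon>0$, and every oracle $\hat f$ with $|\hat f-f|\le\epsilon$. Given only $\hat f$, it returns $S\in\mathcal D$ with
$$\mathbb E f(S)\ge\alpha f(\mathrm{OPT})-\delta\epsilon .$$

The algorithm is not told $\epsilon$. Our algorithms query only feasible sets, while our lower bounds allow arbitrary queries.

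The *deterministic robustness exponent* at ratio $\alpha$ is the infimum of all $a$ for which some deterministic algorithm with polynomially many queries is $(\alpha,O(n^a))$-robust.

**Remark.** A relative error $\epsilon'$ gives an additive error of at most $\epsilon'f(\mathrm{OPT})$ on $\mathcal D$, and hence ratio $\alpha-\delta\epsilon'$. So $1/\delta$ measures the relative error that an algorithm tolerates.

For comparison, we record a randomized bound. It combines standard arguments, and we do not count it among our contributions. Appendix E has the proof.

**Proposition 1.** For $0<\eta\le1/2$, the unconstrained problem has a randomized $(\frac12-\eta,7\sqrt n)$-robust algorithm with $O(n^3/\eta^2)$ queries.

## 5 The Refine Procedure: Erroneous Values to Linear Models

Let $h$ be submodular with $h(\emptyset)=0$. For $X\subseteq U$, define the *cut function* and the *defect* by
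$$\lambda_U(X)=h(X)+h(U\setminus X)-h(U),\qquad \kappa_h(U)=\max_{X\subseteq U}\lambda_U(X).$$
The function $\lambda_U$ is nonnegative, symmetric and submodular, and it vanishes at $\emptyset$ and $U$.

Write $w(X)=\sum_{e\in X}w(e)$. A *base vector* of $h$ on $U$ is a vector $w$ with $w(U)=h(U)$ and $w(X)\le h(X)$ for all $X\subseteq U$. The values of $h-w$ at $X$ and $U\setminus X$ sum to $\lambda_U(X)$, so
$$0\le h(X)-w(X)\le\kappa_h(U).\tag{1}$$
Thus every base vector is a good linear model on a set with small defect.

> **Algorithm 1: Refine**
>
> **Input:** a set $V$, oracles for $h_1,h_2$ on $V$, and an accuracy $\xi$.
>
> 1. Set $h=h_1+h_2$ and $\mathcal P=\{V\}$.
> 2. Repeat $\lceil366/\xi\rceil$ times:
>    - For each $U\in\mathcal P$, find a large cut $Y_U\subseteq U$ of $h$ by Lemma 2.
>    - If the oracle's value of $\sum_U\lambda_U(Y_U)$ is below $\xi/60$, estimate base vectors of $h_1$ and $h_2$ on each part by Lemma 3. Return them with $\mathcal P$ and the label **flat**.
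>    - Otherwise replace each $U$ by $Y_U$ and $U\setminus Y_U$.
> 3. Return $\mathcal P$ with the label **steep**.

**Theorem 1.** Fix $\gamma\in(0,1/3)$ and $\xi\in(0,1)$, let $J=2^{\lceil366/\xi\rceil}$, and let $n$ be sufficiently large. Suppose $|V|\le n$, and $h_1,h_2$ are submodular on $V$ with $h_i(\emptyset)=0$ and $|h_i|\le1$. Suppose their oracles have error at most $2n^{-2/3-\gamma}$.

Then Refine is deterministic, uses $n^{O(1/\gamma)}$ queries and arithmetic operations, and returns a partition $\mathcal P$ of $V$ into $J$ parts, some possibly empty. Moreover:

- if the label is steep, then $\sum_{U\in\mathcal P}\big(h_1(U)+h_2(U)\big)\ge4$;
- if the label is flat, then the returned vectors $\hat w_1,\hat w_2\in\mathbb R^V$ satisfy
$$\sum_{U\in\mathcal P}\ \max_{X\subseteq U}|h_i(X)-\hat w_i(X)|\le\xi\qquad(i=1,2).\tag{2}$$

The proof is in Appendix B. It has two main steps.

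First, arrange $U$ in a square grid. We show that some union of rows or some union of columns attains a constant fraction of the defect. Finding a large cut is therefore a problem on only $\sqrt n$ objects.

Second, we estimate a base vector by processing $U$ in blocks of size $s$. On a nearly linear block, Hadamard measurements recover all $s$ marginal gains with total error about $\sqrt s\,\epsilon$. A given block may be far from linear. We therefore move the elements along a line at different speeds and form blocks from those that coincide. A monotonicity argument bounds the nonlinearity summed over the entire motion. Up to small powers of $n$, the resulting error is
$$\frac{n\epsilon}{\sqrt s}+\frac{s^{3/2}}{n}.$$
Both terms are small when $s$ is slightly below $n^{2/3}$ and $\epsilon$ is slightly below $n^{-2/3}$.

## 6 Application to Submodular Maximization

### 6.1 Offline Algorithms: Robustness

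**Theorem 2.** Fix $\eta\in(0,1/2)$ and $\gamma\in(0,1/3)$. The unconstrained problem has a deterministic polynomial-time algorithm that is $(\frac12-\eta,\,O(n^{2/3+\gamma}))$-robust.

**Theorem 3.** Fix $\rho,\eta\in(0,1)$ and $\gamma\in(0,1/3)$. Suppose $B\ge\rho\,c(\Omega)$ and every cost is at most $\eta B/12$. Then the knapsack problem has a deterministic polynomial-time algorithm that is $(1-\frac1e-\eta,\,O(n^{2/3+\gamma}))$-robust. In particular, this guarantee holds for cardinality constraints with $k\ge\rho n$.

Appendix C shows that it suffices to work with large $n$, under the promise
$$\tfrac12\le f(\mathrm{OPT})\le1,\qquad\epsilon\le n^{-2/3-\gamma},\tag{3}$$
and to list feasible sets of which one attains the stated ratio. It also proves Theorem 3.

We prove Theorem 2 here. The potential is that of double greedy (Buchbinder et al., 2012). As in Chen et al. (2019), many elements are updated at once.

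**Proof of Theorem 2.** Let $H=\lceil21/\eta\rceil$ and $\xi=H^{-2}$. Take $J$ from Theorem 1 and put $P=\lceil8J/\xi\rceil$.

*The algorithm.* We build a tree of pairs $X\subseteq Y$ with root $(\emptyset,\Omega)$ and depth $HJ$. At a node, run Refine on $V=Y\setminus X$ with
$$h_1(Z)=f(X\cup Z)-f(X),\qquad h_2(Z)=f(Y\setminus Z)-f(Y).$$
By (3), Theorem 1 applies. Submodularity also gives $h_1+h_2\ge0$.

Choose a part $U$ uniformly, choose $Z\subseteq U$ as follows, and move to $(X\cup Z,\ Y\setminus(U\setminus Z))$.

- At a steep node, $Z$ is $U$ or $\emptyset$, each with probability $1/2$.
- At a flat node, let $a_e=\max\{\hat w_1(e),0\}$, $b_e=\max\{\hat w_2(e),0\}$ and $\pi_e=a_e/(a_e+b_e)$. Set $\pi_e=1$ if $a_e=b_e=0$. Draw $j$ uniformly from $\{1,\dots,P\}$ and let $Z=\{e\in U:\pi_e\ge j/P\}$.

The algorithm enumerates all choices and lists every $X$ and $Y$ in the tree. The size of the tree depends only on $\eta$. The random walk is used only in the analysis.

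*One step.* At a node, put $O=(\mathrm{OPT}\cup X)\cap Y$. Let $G$ be $J$ times the expected increase of $f(X)+f(Y)$ in the next step. Let $\Lambda$ be $J$ times the expected decrease of $f(O)$. We claim
$$\Lambda\le G/2+6\xi,\qquad f(O)\le f(X)+2G+11\xi.\tag{4}$$

**Case 1: the node is steep.** Here $G\ge2$. By submodularity,
$$2\Lambda=\sum_U\big[2f(O)-f(O\cup U)-f(O\setminus U)\big]\le2f(O)-f(Y)-f(X)\le2 .$$
Since also $f(O)\le1$, both inequalities in (4) hold.

**Case 2: the node is flat.** By (2) and $|h_i|\le1$, we have $\|\hat w_1\|_1+\|\hat w_2\|_1\le8J$. Given $U\ni e$, the probability that $e\in Z$ is within $1/P$ of $\pi_e$. Replacing it by $\pi_e$ changes each linear expression below by at most $\xi$. Define
$$G_0=\sum_{e:\,a_e+b_e>0}\frac{a_e^2+b_e^2}{a_e+b_e}.$$
By (2),
$$G\ge\sum_{e\in V}\big[\pi_e\hat w_1(e)+(1-\pi_e)\hat w_2(e)\big]-3\xi .$$
The elements with $a_e+b_e>0$ contribute $G_0$. Each other element contributes $\hat w_1(e)\ge\hat w_1(e)+\hat w_2(e)$. Applying (2) and $h_1+h_2\ge0$ part by part, these contributions total at least $-2\xi$. Hence $G\ge G_0-5\xi$.

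By submodularity, adding $Z$ to $O$ decreases its value by at most $h_2(Z\setminus O)$. Then removing $U\setminus Z$ decreases it by at most $h_1((U\setminus Z)\cap O)$. Therefore
$$\Lambda\le\sum_{e\in V\setminus O}\pi_eb_e+\sum_{e\in V\cap O}(1-\pi_e)a_e+3\xi
=\sum_{e:\,a_e+b_e>0}\frac{a_eb_e}{a_e+b_e}+3\xi\le\frac{G_0}2+3\xi .$$
Also
$$f(O)-f(X)\le\sum_Uh_1(O\cap U)\le\sum_ea_e+\xi\le2G_0+\xi .$$
Together with $G_0\le G+5\xi$, these give (4).

*Summing the steps.* By the first inequality in (4), at every depth $t\le HJ$,
$$\mathbb E\big[f(O_t)+\tfrac12f(X_t)+\tfrac12f(Y_t)\big]\ge f(\mathrm{OPT})-6\xi H .$$
The total increase of $f(X)+f(Y)$ is at most $2$, so some $t<HJ$ has $\mathbb EG_t\le2/H$. At that depth, the second inequality in (4) gives
$$\mathbb E\big[\tfrac32f(X_t)+\tfrac12f(Y_t)\big]\ge f(\mathrm{OPT})-6\xi H-\frac4H-11\xi\ge f(\mathrm{OPT})-\eta .$$
Some listed set therefore has value at least $(f(\mathrm{OPT})-\eta)/2\ge(\frac12-\eta)f(\mathrm{OPT})$. ∎

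### 6.2 Lower Bounds

In the next two theorems, the algorithm is deterministic and makes at most $N$ adaptive queries. We put $L=\ln(N+3)$ and assume $L\le n^{1/10}$. The constant $\sigma>0$ is fixed, $n$ is sufficiently large, and $c_\sigma>0$ depends only on $\sigma$.

**Theorem 4.** Let $0\le\eta\le\frac14-\sigma$. If the algorithm is $(\frac12-\eta,\delta)$-robust for the unconstrained problem, then
$$\delta+1\ge\frac{c_\sigma}{L^{4/3}}\left(\frac{n^2}{\eta+\sqrt{L/n}}\right)^{1/3}.$$

**Theorem 5.** Let $k/n+\sigma\le\alpha\le1$. If the algorithm is $(\alpha,\delta)$-robust under a cardinality constraint $k$, then
$$\delta+1\ge c_\sigma\min\left\{\frac kL,\ \frac{n^{2/3}}{L^{4/3}}\right\}.$$

The proofs are in Appendix D. The adversary answers with a function of cardinality alone, which fixes the queries. It then plants a good set. The planted set's influence on the queried values is cancelled by a correction smooth enough to preserve submodularity. Only the fluctuations at short distances need to be hidden by oracle error.

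**Corollary 1.** For the unconstrained problem, the deterministic robustness exponent is $2/3$ at every $\alpha\in(\frac14,\frac12)$, and at least $5/6$ at $\alpha=\frac12$. For the cardinality constraint $k=\lceil\rho n\rceil$, it is $2/3$ at every $\alpha\in(\rho,1-\frac1e)$.

**Remark.** The lower endpoints $1/4$ and $\rho$ are the ratios that a random set attains without queries. At ratio $\frac12-n^{-1/2}$, Proposition 1 and Theorem 4 separate randomized from deterministic algorithms by $O(n^{1/2})$ against $\tilde\Omega(n^{5/6})$.

### 6.3 CMAB Algorithms with Misspecified Rewards

**Corollary 2.** Fix $\gamma\in(0,1/3)$, and fix a problem and ratio $\alpha$ for which Corollary 1 gives the exponent $2/3$.

(a) There is a deterministic learner, not given $\zeta$, whose regret for $T\ge3$ on every $\zeta$-misspecified instance satisfies
$$\mathbb E[\mathcal R_T]\le O(n^{2/3+\gamma}\zeta T)+\mathrm{poly}(n)\,T^{2/3}\log(T)^{1/3}.$$

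(b) Let $n$ be large and $L=\ln(T+3)\le n^{1/10}$. Every deterministic learner has regret $\Omega\big(T\min\{1,\ \zeta n^{2/3}/L^{4/3}\}\big)$ on some $\zeta$-misspecified instance.

**Proof.** (a) Use the explore-then-commit learner of Nie et al. (2023) with the algorithm of Theorem 2 or 3, which makes $N=\mathrm{poly}(n)$ queries. Each new query is played $m$ times, and its empirical mean is stored and returned. The algorithm's output is played in all remaining rounds.

By Hoeffding's inequality, with probability at least $1-2N/T^2$ every answer is within $\zeta+\sqrt{\ln T/m}$ of $f$. Extend these answers by $f$ on unqueried sets and apply Definition 1. This gives
$$\mathbb E[\mathcal R_T]\le Nm+(\delta+2)\zeta T+\delta T\sqrt{\ln T/m}+2N/T.$$
Take $m=\lceil(\delta T/N)^{2/3}(\ln T)^{1/3}\rceil$.

(b) Use the construction of Appendix D with $N=T$. Its reference function $\bar f$ and error level $\epsilon_0=O(L^{4/3}n^{-2/3})$ are fixed before any query. Let $s=\min\{\frac12,\zeta/\epsilon_0\}$, give the learner the noiseless rewards $s\bar f$, and treat its plays as the queries.

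The resulting oracle $\hat f$ defines a $\zeta$-misspecified instance $\mu=s\hat f$ with values in $[0,1]$. The planted set is not queried, by Lemma 4(a), and its reward is at least $s$. Every play earns at most $s(\alpha-\Omega(1))$. ∎

## 7 Conclusions

We determined the deterministic robustness exponent for unconstrained submodular maximization and for linear-size cardinality budgets. It is $2/3$ throughout the ranges in Corollary 1. For the unconstrained problem, both determinism and the exact ratio $1/2$ carry a polynomial cost in robustness.

Two cases remain open. For $n^{2/3}\ll k\ll n$, the optimal deterministic $\delta$ lies between $\tilde\Omega(n^{2/3})$ and $2k$. At ratio exactly $1/2$, we do not know whether $5/6$ is tight. Our algorithms also have very large constants and are not intended for practical use.

## Appendix A. Basic Facts

The *greedy vector* of an ordering assigns to each element its marginal gain given its predecessors.

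**Fact 1 (Edmonds, 1970).** For submodular $h$ with $h(\emptyset)=0$, every greedy vector is a base vector. If $p$ is nondecreasing along an ordering, its greedy vector minimizes $\langle w,p\rangle$ over all base vectors.

**Fact 2 (Buchbinder et al., 2014).** Let $g$ be nonnegative and submodular. If a random set $A$ contains each element with probability at most $p$, not necessarily independently, then $\mathbb Eg(A)\ge(1-p)g(\emptyset)$.

**Fact 3 (Bernstein's inequality without replacement; see Hoeffding, 1963).** A hypergeometric variable $X$ with mean $m$ satisfies $\mathbb P(|X-m|>\sqrt{2my}+y)\le2e^{-y}$ for all $y>0$.

**Fact 4 (see Orabona, 2019).** On a compact convex set of diameter $R$, projected online gradient ascent with adaptive step sizes has regret at most $R\,(2\sum_j\|g_j\|_2^2)^{1/2}$ against linear gains $g_j$.

## Appendix B. Proof of the Guarantee for Refine

All $o(1)$ terms tend to zero as $n\to\infty$ with the constant parameters fixed, uniformly over the instance.

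### B.1 Slices Control the Defect

The first lemma is in the spirit of Razborov's (1992) bound on submodular complexity measures.

**Lemma 1.** Let $g$ be submodular on $U$ with $g(\emptyset)=0$. Give the elements distinct labels $\ell(e)\in\{0,\dots,b-1\}^d$. Put $U_{i,j}=\{e:\ell_i(e)=j\}$ and
$$\tau=\sum_{i=1}^d\Big(\sum_{j}g(U_{i,j})-g(U)\Big).$$
The greedy vector $w$ of the lexicographic order satisfies $0\le g(X)-w(X)\le\tau$ for all $X\subseteq U$. Consequently $\kappa_g(U)\le2\tau$.

**Proof.** The lower bound is Fact 1. Let $\mathcal C_i$ partition $U$ according to the first $i$ label coordinates. For a cell $C$, let $C^-$ be the set of elements that precede it. Define
$$G_i(X)=\sum_{C\in\mathcal C_i}g(X\cap C\mid C^-).$$
Then $G_0=g$ and $G_d=w$.

Take $C\in\mathcal C_{i-1}$, with nonempty children $C_j=C\cap U_{i,j}$. Submodularity gives
$$g(X\cap C\mid C^-)\le\sum_jg(X\cap C_j\mid C^-).$$
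It also shows that $Z\mapsto g(Z\mid C^-)-g(Z\mid C_j^-)$ is nondecreasing on subsets of $C_j$. Hence
$$G_{i-1}(X)-G_i(X)\le\sum_{C,j}\big[g(C_j\mid C^-)-g(C_j\mid C_j^-)\big].$$
The subtracted terms telescope to $g(U)$. For fixed $j$,
$$\sum_Cg(C_j\mid C^-)\le\sum_Cg(C_j\mid C^-\cap U_{i,j})=g(U_{i,j}).$$
Summing over $i$ proves $g(X)-w(X)\le\tau$. Adding the bounds for $X$ and $U\setminus X$ gives the last claim. ∎

In the next two lemmas, $|U|\le n$ and $h$ is submodular with $h(\emptyset)=0$ and $|h|\le2$. Its oracle $\hat h$ has error $\epsilon\le4n^{-2/3-\gamma}$. In particular, $\kappa_h(U)\le6$.

### B.2 Finding a Large Cut

**Lemma 2.** With $O(n^2)$ queries, one can deterministically find $Y\subseteq U$ with $\lambda_U(Y)\ge\kappa_h(U)/56-o(1)$.

**Proof.** Write $\lambda=\lambda_U$, and take complements within $U$. Place the elements in distinct cells of a $\lceil\sqrt n\rceil\times\lceil\sqrt n\rceil$ grid. Let $M$ be the largest value of $\lambda$ on a union of rows or a union of columns. We first prove $\kappa_h(U)\le28M$.

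Select each row and each column independently with probability $1/2$. Let $R$ and $K$ be the unions of the selected rows and columns. Put $A=R\cup K$ and $W=U\setminus A$, so that $\lambda(A)\le2M$.

Apply Lemma 1 to $g=\lambda(\cdot\mid A)$ on $W$, using the grid positions as labels. Since $g(W)=-\lambda(A)$, the row term of $\tau$ equals
$$\lambda(A)+\sum_{r\text{ unselected}}\lambda(r\mid A).$$
Let $A_r$ be the union of $K$ and the selected rows other than $r$. Whether $r$ is selected is independent of $A_r$. Therefore
$$\mathbb E\sum_{r\text{ unselected}}\lambda(r\mid A_r)=\mathbb E\sum_{r\text{ selected}}\lambda(r\mid A_r)\le\mathbb E\lambda(R\mid K)\le M .$$
The first inequality is submodularity applied to the disjoint sets $r\setminus K$. The second uses $\lambda(R\cup K)\le\lambda(R)+\lambda(K)$. The same argument applies to columns, so $\mathbb E\tau\le6M$.

For any $X\subseteq U$, the bound $\kappa_g(W)\le2\tau$ gives
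$$\lambda(A\cup X)+\lambda(A\cup\bar X)\le\lambda(A)+2\tau .$$
The right side has expectation at most $14M$. Each element lies in $A$ with probability $3/4$. By Fact 2 and symmetry, the left side has expectation at least $\lambda(X)/2$. Thus $\kappa_h(U)\le28M$.

To approximate $M$, use the local search of Feige et al. (2011). Start from $Y=\emptyset$, and add or remove a row whenever this raises the oracle's value of $\lambda$ by more than $n^{-2/3}$. There are $O(n^{2/3})$ moves.

At termination, no row move raises $\lambda$ by more than $O(n^{-2/3})$. By submodularity, every union of rows that contains $Y$ or is contained in $Y$ has value at most $\lambda(Y)+O(n^{-1/6})$. So every union of rows $Y^*$ satisfies
$$\lambda(Y^*)\le\lambda(Y^*\cap Y)+\lambda(Y^*\setminus Y)=\lambda(Y^*\cap Y)+\lambda(Y\cup\overline{Y^*})\le2\lambda(Y)+o(1).$$
Repeat the search with columns, and return the set with the larger oracle value. ∎

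### B.3 Estimating a Base Vector

**Lemma 3.** With $n^{O(1/\gamma)}$ queries, one can deterministically compute $\hat w$ such that $\|\hat w-w\|_1=o(1)$ for some base vector $w$ of $h$ on $U$.

**Proof.** Let $d=\lceil1/\gamma\rceil$, and let $b$ be the largest power of two with $b^{(3d+6)/2}\le n$. Put
$$s=b^d,\qquad m=\lceil n/s\rceil,\qquad q=\lceil m/b\rceil .$$
Give the elements distinct pairs $(r(e),\ell(e))\in\{1,\dots,m\}\times\{0,\dots,b-1\}^d$. For $a\in\{1,\dots,q\}^d$, place $e$ at position
$$p_a(e)=r(e)+\langle a,\ell(e)\rangle .$$
There are at most $m+dqb=O(n/s)$ positions.

For a position $z$, define the block $B_z=\{e:p_a(e)=z\}$, the prefix $C_z=\{e:p_a(e)<z\}$, and $g_z=h(\cdot\mid C_z)$. Elements in one block have distinct labels $\ell$. Let $\tau_{a,z}$ be the quantity in Lemma 1 for $g_z$ on $B_z$. The lexicographic greedy vectors of the blocks together form a greedy vector $w^a$ of $h$.

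**Step 1: the blocks are nearly linear on average.** We show that for uniform $a$,
$$\mathbb E_a\sum_z\tau_{a,z}\le6db/q.\tag{5}$$
Fix $i$ and all coordinates of $a$ except $t=a_i$, and write $p_t$ for the positions. Order the elements by $p_t$. Let $w_t^\downarrow$ and $w_t^\uparrow$ be the greedy vectors obtained by breaking ties by decreasing and by increasing $\ell_i$, respectively.

By Fact 1, both vectors minimize $\langle w,p_t\rangle$. In particular,
$$\langle w_{t+1}^\downarrow-w_t^\uparrow,\ p_{t+1}\rangle\le0\le\langle w_{t+1}^\downarrow-w_t^\uparrow,\ p_t\rangle .$$
Since $p_{t+1}=p_t+\ell_i$, it follows that $\langle w_{t+1}^\downarrow,\ell_i\rangle\le\langle w_t^\uparrow,\ell_i\rangle$. Telescoping gives
$$\sum_{t=1}^q\langle w_t^\downarrow-w_t^\uparrow,\ell_i\rangle\le\langle w_1^\downarrow-w_q^\uparrow,\ell_i\rangle\le6b.\tag{6}$$
For the last inequality, write $\ell_i$ as the sum of the indicators of $\{\ell_i\ge j\}$ for $1\le j<b$. By (1), two base vectors differ by at most $6$ on any set.

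Now fix $t$. Let $B_z^{\ge j}$, $B_z^{<j}$ and $B_z^{=j}$ denote the subsets of $B_z$ on which $\ell_i$ satisfies the indicated condition. The two tie-breaking rules give
$$\langle w_t^\downarrow-w_t^\uparrow,\ell_i\rangle=\sum_z\sum_{j=1}^{b-1}\big[g_z(B_z^{\ge j})+g_z(B_z^{<j})-g_z(B_z)\big].$$
By submodularity, each bracket is at least $g_z(B_z^{=j})+g_z(B_z^{<j})-g_z(B_z^{<j+1})$. These lower bounds telescope in $j$ to
$$\sum_{j=0}^{b-1}g_z(B_z^{=j})-g_z(B_z),$$
which is the $i$th term of $\tau_{a,z}$. Divide (6) by $q$, average over the other coordinates of $a$, and sum over $i$. This proves (5).

**Step 2: measuring a block.** Take an $s\times s$ Hadamard matrix with columns indexed by labels. It exists because $s$ is a power of two. Regard the restriction of $w^a$ to $B_z$ as a vector $v\in\mathbb R^s$, with zeros at unused labels.

Each row $\chi$ splits $B_z$ by sign into $B_z^+$ and $B_z^-$. Compute
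$$y_\chi=\hat h(C_z\cup B_z^+)-\hat h(C_z\cup B_z^-).$$
By Lemma 1, $|y_\chi-\langle\chi,v\rangle|\le2\epsilon+\tau_{a,z}$. Put $\hat v=s^{-1}\sum_\chi y_\chi\chi$. Orthogonality gives $\|\hat v-v\|_2\le2\epsilon+\tau_{a,z}$, and hence
$$\|\hat v-v\|_1\le\sqrt s\,(2\epsilon+\tau_{a,z}).$$

**Step 3: averaging.** Combine the block estimates into $\hat w^a$, and return $\hat w=\mathbb E_a\hat w^a$, computed by enumeration. This takes $O(nq^d)$ queries. The vector $w=\mathbb E_aw^a$ is a base vector by convexity. By (5),
$$\|\hat w-w\|_1=O\Big(\frac{n\epsilon}{\sqrt s}+\frac{b^2s^{3/2}}n\Big).$$
The first term is $O(\epsilon\,n^{2/3+2/(3d+6)})=o(1)$, because $2/(3d+6)<\gamma$. The second equals $b^{(3d+4)/2}/n\le1/b=o(1)$. ∎

### B.4 Proof of Theorem 1

We use an increment argument of the kind used for weak regularity (Frieze and Kannan, 1999). There are never more than $J$ parts, so the $o(1)$ errors remain $o(1)$ after summing over parts. Pad the final partition with empty parts.

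Let $\Psi=\sum_{U\in\mathcal P}h(U)$. Initially $\Psi\ge-2$. Each splitting round increases $\Psi$ by
$$\sum_U\lambda_U(Y_U)\ge\xi/60-o(1)\ge\xi/61 .$$
A steep output therefore has $\Psi\ge4$.

For a flat output, Lemma 2 gives $\sum_U\kappa_h(U)\le56\xi/60+o(1)$. The cut function of $h$ is the sum of those of $h_1$ and $h_2$, which are nonnegative. Hence $\kappa_{h_i}(U)\le\kappa_h(U)$, and (2) follows from (1) and Lemma 3. ∎

## Appendix C. Remaining Proofs of Robustness

### C.1 Proof of Theorem 3 under the Promise

Scale the costs so that $B=1$, and let $\beta=\eta/6$. Every cost is at most $\beta/2$. We can therefore partition $\Omega$ into $g=\lceil2/(\rho\beta)\rceil+1$ groups $V_j$, each of cost at most $\beta$. Set $\xi=\beta/(4g)$ and take $J$ from Theorem 1.

Run the following loop for each multiple $\nu$ of $\beta$ in $[0,1]$, and list its final set. Start with $S=\emptyset$. While $\tau:=\nu-\hat f(S)>0$ and $c(S)\le1-\beta$:

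1. Run Refine on each $V_j\setminus S$ with $h_1=f(\cdot\mid S)$ and $h_2=0$.
2. Form one candidate for each part $U$. It is $U$ itself for a steep output, and $\{e\in U:\hat w_1(e)>\tau c(e)\}$ for a flat output.
3. Add to $S$ the candidate $X$ that maximizes $\hat f(X\mid S)-\tau c(X)$.

Every query is feasible, and $|h_1|\le1$ by (3). We analyze a run with $f(\mathrm{OPT})-2\beta\le\nu\le f(\mathrm{OPT})-\beta$. Call $f(X\mid S)-\tau c(X)$ the *surplus* of $X$.

If some output is steep, its candidates have total surplus at least $4-\tau\beta\ge3$. Otherwise each candidate maximizes $\hat w_1-\tau c$ within its part. By (2), submodularity and monotonicity, their total surplus is then at least
$$\sum_U\big[f(\mathrm{OPT}\cap U\mid S)-\tau c(\mathrm{OPT}\cap U)\big]-2g\xi\ \ge\ f(\mathrm{OPT})-f(S)-\tau-\frac\beta2\ \ge\ \frac\beta2-o(1).$$
In both cases, the chosen candidate has surplus at least $\beta/(2gJ)-o(1)$. For large $n$ this implies
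$$f(X\mid S)\ge\frac{\beta}{4gJ},\qquad f(X\mid S)\ge(\nu-f(S))\,c(X).$$
The first inequality bounds the number of iterations by a constant. The second maintains $\nu-f(S)\le\nu e^{-c(S)}$.

At termination, either $f(S)\ge\nu-o(1)$ or $c(S)>1-\beta$. In both cases,
$$f(S)\ge(1-1/e-\beta)\nu\ge(1-1/e)f(\mathrm{OPT})-3\beta\ge(1-1/e-\eta)f(\mathrm{OPT}).\qquad∎$$

### C.2 Removing the Promise

For bounded $n$, exhaustive search is $(1,2)$-robust. For large $n$, let $\delta=n^{2/3+\gamma}$. If $\delta\epsilon\ge f(\mathrm{OPT})$, every feasible output satisfies Definition 1. Assume instead that $\delta\epsilon<f(\mathrm{OPT})$.

We first query a small family of feasible sets, one of which has value $\Omega(f(\mathrm{OPT})/\log n)$.

- For the knapsack problem, use the groups $V_j$, since $f(\mathrm{OPT})\le\sum_jf(V_j)$.
- For the unconstrained problem, use the slices $U_{i,j}$ of a binary labeling of length $\lceil\log_2n\rceil$. Lemma 1 applied to $f-f(\emptyset)$, together with $f\ge0$, gives $f(\mathrm{OPT})\le2\sum_{i,j}f(U_{i,j})$.

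Let $M_0$ be the largest answer. For large $n$ we have $f(\mathrm{OPT})/n\le M_0\le2f(\mathrm{OPT})$. Hence one of the numbers $M=2^jM_0$, for $0\le j\le\lceil\log_2n\rceil$, lies in $[f(\mathrm{OPT}),2f(\mathrm{OPT})]$. For this $M$, the oracle $\hat f/M$ satisfies (3).

Run the algorithm for every such $M$, stopping any run that exceeds the time bound valid under (3). Return the listed set with the largest oracle value. If $M_0\le0$ or nothing is listed, return $\emptyset$. The final selection loses at most $2\epsilon\le\delta\epsilon$. ∎

## Appendix D. Proofs of the Lower Bounds

Both proofs follow the same steps.

1. Fix a function $\bar f$ that depends only on cardinality, and run the algorithm on it.
2. Let $\mathcal Q$ consist of its queries, its output and $\emptyset$. Then $|\mathcal Q|<e^L$.
3. Construct $f$ in the class with $f(\mathrm{OPT})\ge1$ and $|f-\bar f|\le\epsilon_0$ on $\mathcal Q$.
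4. Let $\hat f$ equal $\bar f$ on $\mathcal Q$ and $f$ elsewhere.

The algorithm is deterministic, so it behaves identically on $\hat f$ and $\bar f$. Definition 1 then gives
$$(\delta+1)\epsilon_0\ge\alpha-\max_{S\in\mathcal D}\bar f(S).\tag{7}$$

We identify sets with their indicator vectors. A twice continuously differentiable function on $[0,1]^n$ with nonpositive mixed partial derivatives restricts to a submodular set function.

### D.1 Cancelling the Planted Set on the Queries

**Lemma 4.** Let $\rho=k/n$, $A=11\sqrt{\rho L}$ and $r\ge L/\rho$. There are a set $O$ of size $k$ and a smooth function $\psi$ on $[0,1]^n$ with the following properties. Write
$$z(x)=\sum_{i\in O}x_i-\rho\sum_ix_i,\qquad u(x)=r+\min_{Q\in\mathcal Q}\|x-Q\|_1 .$$

(a) Both $\max_{Q\in\mathcal Q}|z(Q)|$ and $\max_x|\psi(x)|$ are at most $\sqrt{6kL}+3L$.

(b) $|\psi(Q)-z(Q)|\le2A\sqrt r$ for all $Q\in\mathcal Q$.

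(c) $|\partial_i\psi|\le4LAu^{-1/2}$ and $|\partial_{ij}\psi|\le14L^2Au^{-3/2}$ everywhere.

**Proof.** Choose $O$ uniformly among sets of size $k$. Apply Fact 3 with $y=3L$ to every set $Q\setminus Q'$ with $Q,Q'\in\mathcal Q$. The total failure probability is at most $2e^{-L}<1$. Fix an $O$ for which none of the bounds fails. Taking $Q'=\emptyset$ gives the bound on $z$ in (a). We also obtain
$$|z(Q)-z(Q')|\le\sqrt{12\rho L\,|Q\triangle Q'|}+6L.\tag{8}$$

We use inverse-distance weights (Shepard, 1968) with exponent $L$. The function $u_Q(x)=r+\|x-Q\|_1$ is affine on the cube, with partial derivatives $\pm1$. Define
$$\pi_Q=\frac{u_Q^{-L}}{\sum_{Q'}u_{Q'}^{-L}},\qquad\psi=\sum_Q\pi_Q\,z(Q).$$
As $\psi$ is an average of the values $z(Q)$, part (a) follows.

Fix $x$, and let $Q_0$ be a nearest member of $\mathcal Q$. Then $|Q\triangle Q_0|\le2u_Q$ and $L\le\sqrt{\rho Lu_Q}$. So (8) gives $|z(Q)-z(Q_0)|\le A\sqrt{u_Q}$. Also
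$$\sum_Q\pi_Qu_Q^L=\frac{|\mathcal Q|}{\sum_Qu_Q^{-L}}\le(eu)^L .$$
By Jensen's inequality, $\sum_Q\pi_Q\sqrt{u_Q}\le\sqrt{eu}$. Therefore
$$\sum_Q\pi_Q\,|z(Q)-z(Q_0)|\le2A\sqrt u.\tag{9}$$
For $x\in\mathcal Q$ we have $Q_0=x$ and $u=r$, which gives (b).

For (c), put $g_Q=-L\ln u_Q$. Then $|\partial_ig_Q|\le L/u$ and $|\partial_{ij}g_Q|\le L/u^2$. With expectations taken under $\pi$,
$$\partial_i\pi_Q=\pi_Q(\partial_ig_Q-\mathbb E\partial_ig),$$
$$\partial_{ij}\pi_Q=\pi_Q\big[(\partial_ig_Q-\mathbb E\partial_ig)(\partial_jg_Q-\mathbb E\partial_jg)+\partial_{ij}g_Q-\mathbb E\partial_{ij}g-\mathrm{Cov}(\partial_ig,\partial_jg)\big].$$
Thus $|\partial_i\pi_Q|\le2L\pi_Q/u$ and $|\partial_{ij}\pi_Q|\le7L^2\pi_Q/u^2$. The weights sum to one, so we may subtract the constant $z(Q_0)$ from every $z(Q)$ when differentiating $\psi$. Now (9) gives (c). ∎

### D.2 Proof of Theorem 4

We may assume that $n$ is even, by treating one element as a dummy if necessary. We use Lemma 4 with $k=n/2$. Define
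$$\theta=\min\{1,\ 8\eta+500\sqrt{L/n}\},\qquad r=(14L^2A\theta n)^{2/3},\qquad v_0=8\sqrt{L/n}+2r/n .$$
Then $r\ge2L$. Since $L\le n^{1/10}$ and $\theta\ge\sqrt{L/n}$,
$$r/n=\theta\cdot O\big((L^5/(\theta n))^{1/3}\big)=o(\theta).$$
Write $p=\sum_ix_i/n$, and take
$$\bar f=(2-\theta)\,p(1-p)+7v_0 .$$
Run the algorithm on $\bar f$, and obtain $O$, $z$ and $\psi$ from Lemma 4. Put $v=2z/n\in[-\frac12,\frac12]$, so that $\partial_iv=\pm1/n$. By Lemma 4(a), $|v|\le v_0/2$ on $\mathcal Q$ and $|2\psi/n|\le v_0/2$ everywhere.

Let $\omega(v)=\min\{1,(v_0/|v|)^{3/2}\}$. Let $\chi$ be the even function with $\chi(0)=0$ and $\chi''=2-2\omega$. Then $\chi=0$ on $[-v_0,v_0]$. Since $\int_0^\infty\omega=3v_0$, we have $0\le v^2-\chi(v)\le3v_0$ for $|v|\le\frac12$. Define
$$f=(2-\theta)\big[p(1-p)+\chi(v)\big]+\theta\,(v-2\psi/n)+7v_0 .$$

**Submodularity.** By Lemma 4(c) and the choice of $r$,
$$\partial_{ij}f\le\frac2{n^2}\Big[-\omega(v)+(r/u)^{3/2}\Big].$$
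If $|v|\le v_0$, this is nonpositive because $u\ge r$. If $|v|>v_0$, the distance to $\mathcal Q$ is at least $n(|v|-v_0/2)\ge n|v|/2$. As $r\le nv_0/2$, we get $r/u\le v_0/|v|$, and the expression is again nonpositive.

**Range and optimum.** The numbers $p+v$ and $p-v$ are the selected fractions of $O$ and $\Omega\setminus O$. Hence
$$f_0=(p+v)(1-p+v)+(1-\theta)(p-v)(1-p-v)=(2-\theta)\big[p(1-p)+v^2\big]+\theta v$$
takes values in $[0,1]$, with $f_0(O)=1$. The bounds on $\chi$ and $\psi$ give $f_0\le f\le f_0+8v_0$. So $0\le f\le2$ and $f(O)\ge1$.

**Conclusion.** On $\mathcal Q$ we have $\chi(v)=0$. Lemma 4(b) then gives
$$|f-\bar f|\le\epsilon_0:=4\theta A\sqrt r/n=O\big(\theta^{4/3}L^{4/3}n^{-2/3}\big).$$
The right side of (7) is at least $\theta/4-\eta-7v_0$. If $\theta<1$, this is at least $\theta/8-o(\theta)$. If $\theta=1$, it is at least $\sigma-o(1)$. Therefore
$$\delta+1=\Omega_\sigma(\theta/\epsilon_0)=\Omega_\sigma\big(n^{2/3}\theta^{-1/3}L^{-4/3}\big).\qquad∎$$

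### D.3 Proof of Theorem 5

Let $\rho=k/n$, $\beta=\sigma/8$ and $m=\lceil k/\beta\rceil\le2k/\beta$. Define $\phi(t)=4\beta t-\beta^2t^2/(2k)$. Take
$$\bar f(S)=\min\{1,\ (\rho|S|+\phi(|S|))/k\}\quad\text{for }|S|\le m,$$
and $\bar f(S)=1$ for larger sets. Run the algorithm on $\bar f$, and apply Lemma 4 with
$$r=\max\{L/\rho,\ (14L^2Ak/\beta^2)^{2/3}\}.$$
Then $|\partial_{ij}\psi|\le\beta^2/k$. Also $|\partial_i\psi|^3\le5LA^2\beta^2/k=605L^2\beta^2/n$, so $|\partial_i\psi|\le\beta$ for large $n$. Put
$$g(S)=|S\cap O|-\psi(S)+\psi(\emptyset)+\phi(|S|).$$
Since $\phi''=-\beta^2/k$, the function $g$ is submodular.

We have $\phi'\ge2\beta$ on $[0,m]$. Within sets of size at most $m$, every marginal gain of $g$ is therefore at least $\beta$, and those of elements of $O$ are at least $1$. Hence $g(O)\ge k$, and $g(S)\ge k$ whenever $|S|=m$.

Define $f(S)=\min\{1,g(S)/k\}$ for $|S|\le m$, and $f(S)=1$ otherwise. Then $f$ is monotone, $f(\emptyset)=0$ and $f(O)=1$.

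To check submodularity, consider the four sets between $S$ and $S\cup\{i,j\}$, for distinct $i,j\notin S$. If $|S|+2\le m$, the required inequality holds because truncation preserves monotone submodularity. Otherwise the three larger sets all have value $1$, and the inequality is immediate.

On $\mathcal Q$, Lemma 4(b) gives
$$|f-\bar f|\le\epsilon_0:=4A\sqrt r/k=O_\sigma\big(L/k+L^{4/3}n^{-2/3}\big).$$
Every feasible set has $\bar f\le\rho+4\beta\le\alpha-\sigma/2$. The theorem follows from (7). ∎

## Appendix E. Proof of Proposition 1

We use a continuous form of the double-greedy balance condition. Related arguments appear in Roughgarden and Wang (2018) and Quinn and Aggarwal (2026).

Let $F(x)$ be the expected value of $f$ on a set that contains each $i$ independently with probability $x_i$. For $q\in[0,1]^n$, put $x=\frac14\mathbf 1+\frac12q$ and
$$a=\int_0^1\nabla F(tx)\,dt,\qquad b=-\int_0^1\nabla F(tx+(1-t)\mathbf 1)\,dt,\qquad w_i=(1-x_i)a_i-x_ib_i .$$
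The gradient of $F$ is coordinatewise nonincreasing, so $a+b\ge0$. Since $f\ge0$, both $\langle x,a\rangle$ and $\langle\mathbf 1-x,b\rangle$ are at most $F(x)$.

Let $o$ be the indicator of $\mathrm{OPT}$. Integrating along $tx+(1-t)o$ gives
$$f(\mathrm{OPT})-F(x)\le\sum_i\big[o_i(1-x_i)a_i+(1-o_i)x_ib_i\big].$$
Subtracting $F(x)\ge\frac12\langle x,a\rangle+\frac12\langle\mathbf 1-x,b\rangle$ yields
$$f(\mathrm{OPT})-2F(x)\le\langle o-q,w\rangle-2\sum_i(x_i-\tfrac12)^2(a_i+b_i)\le\langle o-q,w\rangle.\tag{10}$$

Define $\hat F$ and $\hat w$ in the same way from $\hat f$. Bessel's inequality for the product measure with means $y$ gives
$$\sum_iy_i(1-y_i)\big(\partial_i(\hat F-F)(y)\big)^2\le\epsilon^2 .$$
Along the paths defining $a$ and $b$, we have $y_i(1-y_i)\ge t/16$. So the errors in $a$ and $b$ each have Euclidean norm at most $8\epsilon$, and $\|\hat w-w\|_2\le12\epsilon$.

Sampling $t$ and one set on each path gives an unbiased estimate of $\hat w$ from $O(n)$ queries. Its coordinates are at most $f(\mathrm{OPT})+2\epsilon$ in absolute value. Run the method of Fact 4 on $q$ for $\lceil n^2/\eta^2\rceil$ steps with these estimates. Return a set sampled from $x$ at a uniformly chosen step. By (10),
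$$f(\mathrm{OPT})-2\,\mathbb Ef(S)\le12\sqrt n\,\epsilon+\sqrt2\,\eta\,\big(f(\mathrm{OPT})+2\epsilon\big),$$
which implies the proposition. ∎
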